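# On Second-Order Points of Augmented Lagrangian Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian of an Augmented Lagrangian is discontinuous, and second-order methods usually test only a favorable generalized Hessian. We ask for a point with gradient norm at most $\varepsilon$ around which *all* generalized Hessians are positive semidefinite up to $O(\sqrt\varepsilon)$. We assume that the penalty function is subanalytic with Lipschitz gradient, which covers every closed convex semialgebraic cone. We also assume that the subproblem is bounded below and that its data satisfy uniform bounds, including Lipschitz continuity of the Hessians, near a level set. Then a randomized method, with parameters depending on the penalty and on these bounds, finds such a point with $O(\varepsilon^{-3/2})$ expected evaluations. This order is optimal even for smooth problems. Up to logarithms, the neighborhood has radius of order $\varepsilon$, which is also optimal. In contrast, the classical trust-region Newton method can fail the usual test.

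**Key words:** Nonlinear programming, Conic programming, Augmented Lagrangians, Evaluation complexity, Lipschitz stratifications.

## 1 Introduction

The guarantees of an Augmented Lagrangian method depend on the points returned by its inner solver. To obtain second-order conditions in the limit, one requires a small gradient and a nearly positive semidefinite Hessian in each subproblem. With inequality or conic constraints, however, the Hessian jumps across the surfaces where constraints become active. One must then decide which matrix to test, and the usual analysis of Newton-type methods does not apply.

Andreani, Martínez and Schuverdt [3] proved that the *largest* generalized Hessian of the quadratic penalty function is positive semidefinite at local minimizers. They built a second-order Augmented Lagrangian method on this test, and suggested that some variation of the trust-region Newton method should be able to meet it. Inner solvers were later given for a weaker test, in which nearly active constraints also contribute curvature [1]. See [2] for the current convergence theory of the outer method.

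Other works deal with the discontinuity in different ways. In [16] it is removed by a quartic penalty. In [9], saddle points of Moreau envelopes are escaped under the assumption that the envelope is smooth where its gradient is small. Guan and So [13] study a Goldstein-type relaxation, in which derivatives are aggregated over a small ball. The complexity theory for composite problems in [5] measures optimality by globally minimizing a model over a ball.

The tests in [1, 3] have the form:

$$\text{some generalized Hessian near } x \text{ is nearly positive semidefinite.}$$

They can hold at points from which the function decreases quadratically. We ask for the cost of the opposite requirement:

$$\text{every generalized Hessian near } x \text{ is nearly positive semidefinite.}$$

This says that the subproblem is almost convex around $x$. It is not clear that such points exist among those with small gradient, since even a strict global minimizer may fail to qualify. Jensen's lemma [7, Lemma A.3] gives points with small gradient and positive semidefinite Hessian, but it gives no neighborhood.

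We prove that, for subanalytic penalties and under the boundedness and Lipschitz assumptions of Section 4, the stronger requirement costs the same order of evaluations as smooth unconstrained minimization. The reason is a property of the penalty function. After a correction whose gradient has size $s$, up to logarithms, the penalty lies below *all* the quadratic models built from its Hessians within distance $s$. The algorithm does not need to know the correction.

Stratifications have been used to analyze first-order methods, for example in [10] and, in their Lipschitz form, in [14]. Here they control the jumps of second derivatives.

Section 2 contains the definitions. The majorization property is proved in Section 3. In Section 4 we describe the algorithm and bound its cost, with explicit versions for nonlinear and semidefinite programming. Section 5 gives counterexamples and a conjecture, and Section 6 discusses the scope of the results.

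**Notation**

$\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $t_+=\max\{0,t\}$.

$X\preceq Y$ means that $Y-X$ is positive semidefinite.

The columns of $\nabla c(x)$ are the gradients of the components of $c$.

$Q(y,\delta)$ is the open cube $\{y' \mid \|y'-y\|_\infty<\delta\}$.

For $s>0$ we write $\ell(s)=1+(\log(1/s))_+$.

## 2 Definitions

We consider the minimization of

$$\Phi(x)=F(x)+\theta(c(x)),\tag{1}$$

where $F:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^N$ are twice continuously differentiable, and the *penalty* $\theta:\mathbb R^N\to\mathbb R$ has an $L$-Lipschitz gradient.

Consider the problem of minimizing $f(x)$ subject to $G(x)\in K$, where $K$ is a closed convex cone. Up to a constant, its Augmented Lagrangian with multiplier estimate $\lambda$ has the form (1), with

$$F=f,\qquad c=\sqrt\rho\,(G+\lambda/\rho),\qquad \theta=\tfrac12\operatorname{dist}(\cdot,K)^2 .$$

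For $m$ equalities $h(x)=0$ and $p$ inequalities $g(x)\le0$, we have $N=m+p$ and

$$\theta(y)=\frac12\sum_{i\le m}y_i^2+\frac12\sum_{i>m}(y_i)_+^2 .\tag{2}$$

In this case $\Phi$ is the function $L_\rho$ of [3].

We will assume that $\theta$ is *subanalytic*, that is, its graph is a subanalytic set [11]. This holds when $K$ is semialgebraic. No assumption of this kind is made on $F$ and $c$.

Let $\mathcal H(y,\delta)$ be the closed convex hull of the Hessians $\nabla^2\theta(y')$ at the points $y'\in Q(y,\delta)$ where $\nabla\theta$ is differentiable. For a symmetric matrix $V$, define

$$H(x,V)=\nabla^2F(x)+\sum_{i=1}^N\partial_i\theta(c(x))\nabla^2c_i(x)+\nabla c(x)V\nabla c(x)^T .$$

We say that $x$ is an *$(\varepsilon,\gamma,\delta)$-point* if

$$\|\nabla\Phi(x)\|\le\varepsilon\quad\text{and}\quad H(x,V)\succeq-\gamma I\ \text{ for all }V\in\mathcal H(c(x),\delta).\tag{3}$$

The matrix $\bar\nabla^2L_\rho$ tested in [3] is $H(x,V)$ for one diagonal matrix $V$. Its entry $V_{ii}$ is $1$ if $i\le m$ or $c_i(x)\ge0$, and $0$ otherwise. This $V$ belongs to $\mathcal H(c(x),\delta)$ for every $\delta>0$.

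We will use two facts about subanalytic sets. The first is uniform finiteness: in a family defined from bounded subanalytic sets by a first-order formula, the number of connected components is bounded [11]. The second is the existence of Lipschitz stratifications in the sense of Mostowski [18], proved by Parusiński [20, Section 1]; see also [19]. We state it in terms of vector fields, for a stratification compatible with a chosen point.

**Theorem 2.1** ([20]). *Let $\Gamma$ be a compact subanalytic set of dimension $N$. There exist compact subanalytic sets $\emptyset\ne\Gamma^0\subset\dots\subset\Gamma^N=\Gamma$ and a constant $C$ with the following properties.*

(i) *$\Gamma^0$ is finite, and each stratum $\Gamma^j\setminus\Gamma^{j-1}$ is empty or a smooth manifold of dimension $j$.*

(ii) *Let $j\ge1$ and let $W$ be compact, with $\Gamma^{j-1}\subset W\subset\Gamma^j$. Every Lipschitz vector field on $W$ that is tangent to the strata (in particular, zero on $\Gamma^0$) extends to such a field on $\Gamma$. The Lipschitz constant grows at most by the factor $C$.*

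## 3 New majorization property

In this section $\theta$ is subanalytic, $D$ is a closed ball centered at the origin, and $B$ is a fixed closed ball containing $Q(y,1)$ for all $y\in D$. The letter $C$ denotes constants that depend only on $\theta$ and $B$.

Apply Theorem 2.1 to $\Gamma=\{(y,\nabla\theta(y))\mid y\in B\}$. Let $B^j$ be the projection of $\Gamma^j$ on $B$, with $B^{-1}=\emptyset$, and let $\operatorname{dist}_j$ be the distance to $B^j$. The projection $\Gamma\to B$ is bi-Lipschitz, so it embeds each stratum. Therefore, $\Sigma^j=B^j\setminus B^{j-1}$ is empty or a smooth manifold of dimension $j$. The set $\Sigma^N$ is open and has full measure in $B$, and $\theta$ is smooth on it.

We call a field $v:B\to\mathbb R^N$ *admissible* if it is Lipschitz, it is tangent to every $\Sigma^j$, and $\nabla^2\theta\,v$ is Lipschitz on $\Sigma^N$. Let $[v]$ be the sum of these two Lipschitz constants. Admissible fields form a vector space.

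If $j\ge1$, $z\in\Sigma^j$ and $w$ is tangent to $\Sigma^j$ at $z$, there is an admissible $v$ with

$$v(z)=w,\qquad [v]\le C\|w\|/\operatorname{dist}_{j-1}(z).\tag{4}$$

To see this, lift $z$ and $w$ to $\Gamma$, prescribe the value zero on $\Gamma^{j-1}$, and apply (ii). Over $\Sigma^N$, the extension has the form $(v,\nabla^2\theta\,v)$.

For $y\in B$, $d\in\mathbb R^N$ and $s>0$, define

$$q_s(y,d)=\inf\{\|d-v(y)\|+s[v]\mid v\text{ admissible}\}.$$

This seminorm measures how far $d$ is from being tangent to the strata at scale $s$. Directly from the definition,

$$q_s(y,d)\le\|d\|,\qquad q_{s'}(y',d)\le\max\Big\{1,\frac{s'+\|y'-y\|}{s}\Big\}\,q_s(y,d).\tag{5}$$

Let $\mathcal N_s(y)$ be the set of symmetric matrices $X$ such that $\|Xd\|\le q_s(y,d)$ for all $d$. This set is convex, is symmetric about zero, and increases with $s$. Its elements have norm at most one.

We will see that the oscillations of $\nabla^2\theta$ at scale $s$ belong to $C\mathcal N_s$. The main task is to build a convex function with small gradient whose Hessian dominates $\mathcal N_s$.

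For $z\in\Sigma^j$, let $\Pi$ and $P=I-\Pi$ be the orthogonal projectors on the tangent and normal spaces at $z$. For a normal vector $\nu$, let $S_\nu$ be the shape operator, a symmetric operator on the tangent space.

**Lemma 3.1.** *Let $z\in\Sigma^j$ and $0<r\le\operatorname{dist}_{j-1}(z)$. For all $d$,*

(a) $\|Pd\|\le q_r(z,d)$;

(b) $\inf\{[u]\mid u\text{ admissible},\ u(z)=\Pi d\}\le Cq_r(z,d)/r$;

(c) $\|S_\nu\Pi d\|\le C\|\nu\|\,q_r(z,d)/r$.

*Proof.* If $v$ is admissible, then $Pd=P(d-v(z))$. This gives (a). The other statements are trivial for $j=0$, so let $j\ge1$.

Add to $v$ the field given by (4) for $w=\Pi(d-v(z))$. The sum $u$ satisfies $u(z)=\Pi d$ and $[u]\le[v]+C\|d-v(z)\|/r$. This gives (b).

Take a curve $z(t)$ in $\Sigma^j$ with $z(0)=z$ and $z'(0)=e$, and a smooth normal field $\nu(t)$ along it with $\nu(0)=\nu$. For admissible $u$ we have $\nu(t)^Tu(z(t))=0$. Hence,

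$$(\nu(t)-\nu)^Tu(z)=-\nu(t)^T(u(z(t))-u(z)).$$

Dividing by $t$ and letting $t\to0$, we get $|u(z)^TS_\nu e|\le\|\nu\|[u]\|e\|$. By symmetry, $\|S_\nu u(z)\|\le\|\nu\|[u]$. So (c) follows from (b). □

Several sheets of a stratum may be close to each other, and then the distance to the stratum is not smooth. For this reason we work with all nearby orthogonal projections. For $y\in\mathbb R^N$, let

$$Z^j_r(y)=\{z\in\Sigma^j\mid\|y-z\|<3r,\ y-z\text{ is normal to }\Sigma^j\text{ at }z\}.$$

**Lemma 3.2.** *There is a constant $\kappa\ge4$ such that, for all $j$ and $r>0$, the following holds on the open set $\{\operatorname{dist}_{j-1}>\kappa r\}$.*

(a) *$Z^j_r(y)$ has at most $C$ elements, each of which continues locally to a smooth function of $y$. If $\operatorname{dist}_j(y)\le r$, it contains the nearest points to $y$ in $B^j$.*

(b) *Consider a smooth function of $\|y-z\|^2$ that equals $0$ when $\|y-z\|\ge2r$. Its sum over $z\in Z^j_r(y)$ is smooth in $y$. The same holds for products, with $1$ in place of $0$.*

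(c) *Let $y\in B$, $z\in Z^j_r(y)$ and $\nu=y-z$. The function $\frac12\|y-z(y)\|^2$ has gradient $\nu$ and Hessian $P+E$, where*

$$\|Pd\|\le Cq_r(y,d),\quad|\nu^Td|\le C\|\nu\|q_r(y,d),\quad\|Ed\|\le C\frac{\|\nu\|}{r}q_r(y,d).\tag{6}$$

*Proof.* If $z\in Z^j_r(y)$, then $\operatorname{dist}_{j-1}(z)>(\kappa-3)r\ge r$. Lemma 3.1(c), with radius $(\kappa-3)r$, gives $\|S_\nu\|\le3C/(\kappa-3)$. Choose $\kappa$ so that this is at most $1/2$.

Then the map $(z,\nu)\mapsto z+\nu$, defined on the normal bundle, is a local diffeomorphism at $(z,y-z)$. So the points of $Z^j_r(y)$ are isolated and continue smoothly. Their number is bounded by uniform finiteness. If $\operatorname{dist}_j(y)\le r$, a nearest point in $B^j$ cannot lie in $B^{j-1}$, so it belongs to $Z^j_r(y)$. This proves (a).

Suppose that $y^k\to y$, $z^k\in Z^j_r(y^k)$ and $\|y^k-z^k\|\le2r$. Every limit point of $\{z^k\}$ lies in $B^j\setminus B^{j-1}$, and therefore in $Z^j_r(y)$. By local uniqueness, $z^k$ is one of the continuations for large $k$. Thus, near $y$, only the continuations contribute to the sum or product. This proves (b).

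Differentiating $y=z+\nu$, we find that the Jacobian of $z(y)$ is $(I-S_\nu)^{-1}\Pi$. Therefore, the gradient in (c) is $\nu$, and $E=-(I-S_\nu)^{-1}S_\nu\Pi$. Now (6) follows from Lemma 3.1, (5) and $\nu=P\nu$. □

We say that a smooth function $u$ is *$r$-regular* if, at the points $y\in B$ where it is defined,

$$|u|\le C,\qquad r|\nabla u^Td|\le Cq_r(y,d)\ \text{ for all }d,\qquad r^2\nabla^2u\in C\mathcal N_r(y).$$

Here $C$ must not depend on $r$. Since $q_r(y,d)\le\|d\|$, this property is preserved by products and by composition with a fixed smooth function. By (5), it is unaffected if $r$ is multiplied by a constant. By (6), the functions $\|y-z(y)\|^2/r^2$ are $r$-regular.

Fix a smooth function $\beta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[4,\infty)$. The next lemma uses nested tubes, as in Thom–Mather theory [17].

**Lemma 3.3.** *There is a constant $b\ge1$ with the following property. For $0\le j<N$ and $r>0$, there is an $r$-regular function $\chi^j_r:\mathbb R^N\to[0,1]$ that vanishes where $\operatorname{dist}_j\le r$ and equals $1$ where $\operatorname{dist}_j\ge br$.*

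*Proof.* Let $\chi^{-1}_r=1$. Where $\operatorname{dist}_{j-1}(y)>\kappa r$, define

$$\chi^j_r(y)=\chi^{j-1}_{2\kappa r}(y)\prod_{z\in Z^j_r(y)}\beta(\|y-z\|^2/r^2),$$

and let $\chi^j_r=0$ elsewhere. The first factor vanishes where $\operatorname{dist}_{j-1}\le2\kappa r$. So, by Lemma 3.2 and induction, $\chi^j_r$ is smooth and $r$-regular.

If $\operatorname{dist}_j(y)\le r$, either the first factor or the factor of a nearest point vanishes. Since $\operatorname{dist}_{j-1}\ge\operatorname{dist}_j$, all the factors equal $1$ when $\operatorname{dist}_j(y)/r$ exceeds a suitable constant. □

The following construction starts from a smoothed distance function, the device used in Tanaka's formula to measure the time that a martingale spends near a point. Its errors are absorbed by the functions already built for strata of smaller dimension.

**Lemma 3.4.** *For $0\le j\le N$ and $s>0$, there is a smooth function $R^j_s$ on $\mathbb R^N$ such that, for all $y\in B$:*

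(a) *$\|\nabla R^j_s(y)\|\le Cs\,\ell(s)^j$ and $\nabla^2R^j_s(y)\succeq0$;*

(b) *if $\operatorname{dist}_j(y)\le s$, then $\nabla^2R^j_s(y)\succeq X$ for all $X\in\mathcal N_s(y)$.*

*Proof.* For $j=0$, take

$$R^0_s(y)=3\sum_{z\in B^0}s\sqrt{s^2+\|y-z\|^2}.$$

This function is convex, its gradient has norm at most $Cs$, and its Hessian is $\succeq I$ where $\operatorname{dist}_0\le s$.

Let $j\ge1$ and assume that the lemma holds for $j-1$ at all scales. Put $a=2\kappa b$. Let $r$ range over the numbers $s,2s,4s,\dots$ that do not exceed the diameter of $B$. There are at most $C\ell(s)$ of them.

For each such $r$, the function $\zeta=\chi^{j-1}_{2\kappa r}(1-\chi^{j-1}_{2ar})$ is $r$-regular. It equals $1$ where $ar\le\operatorname{dist}_{j-1}\le2ar$. It vanishes where $\operatorname{dist}_{j-1}\le2\kappa r$ and where $\operatorname{dist}_{j-1}\ge2abr$.

For $z\in Z^j_r(y)$ and $\nu=y-z$, put

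$$\omega_z=\sqrt{s^2+\|\nu\|^2},\qquad u_z=\zeta(y)\big(1-\beta(\|\nu\|^2/r^2)\big).$$

Define $U_r(y)=\sum_z u_z\,s\omega_z$ where $\operatorname{dist}_{j-1}(y)>\kappa r$, and $U_r=0$ elsewhere. By Lemma 3.2, $U_r$ is smooth, and

$$\nabla(s\omega_z)=\frac s{\omega_z}\nu,\qquad\nabla^2(s\omega_z)=\frac s{\omega_z}\Big(P-\frac{\nu\nu^T}{\omega_z^2}\Big)+\frac s{\omega_z}E .$$

The first term of this Hessian is $\succeq(s/\omega_z)^3P$. By (6), the second belongs to $C(s/r)\mathcal N_r(y)$. Moreover, $s\omega_z\le4sr$, $|\nabla(s\omega_z)^Td|\le Cs\,q_r(y,d)$, and $u_z$ is $r$-regular. So the product rule gives

$$\|\nabla U_r(y)\|\le Cs,\qquad\nabla^2U_r(y)\succeq\sum_zu_z\Big(\frac s{\omega_z}\Big)^3P_z-C\frac srY\tag{7}$$

for some $Y\in\mathcal N_r(y)$, where $P_z$ is the normal projector at $z$.

Now suppose that

$$\operatorname{dist}_j(y)\le s,\qquad ar\le\operatorname{dist}_{j-1}(y)\le2ar,\tag{8}$$

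and let $X\in\mathcal N_s(y)$. Take a nearest point $z$ to $y$ in $B^j$, with projectors $\Pi$ and $P$. Then $u_z=1$ and $(s/\omega_z)^3\ge1/3$.

If $u$ is admissible and $u(z)=\Pi d$, then $q_s(y,\Pi d)\le2s[u]$. By Lemma 3.1(b) and (5),

$$\|X\Pi d\|\le C\frac srq_r(y,d).$$

In particular, $\|\Pi X\|=\|X\Pi\|\le Cs/r$. By (6), it follows that $\|\Pi XPd\|\le C(s/r)q_r(y,d)$. Therefore, the symmetric matrix

$$X-PXP=X\Pi+\Pi XP$$

belongs to $C(s/r)\mathcal N_r(y)$. Since $PXP\preceq P$, (7) yields

$$3\nabla^2U_r(y)\succeq X-C\frac srY'\quad\text{for some }Y'\in\mathcal N_r(y).\tag{9}$$

For a sufficiently large constant $C_1$, define

$$R^j_s=R^{j-1}_{as}+\sum_r\Big(3U_r+C_1\frac srR^{j-1}_{2abr}\Big).$$

Where $\operatorname{dist}_{j-1}\le2abr$, the Hessian of $R^{j-1}_{2abr}$ dominates $\mathcal N_{2abr}(y)\supset\mathcal N_r(y)$. So it absorbs the errors in (7) and (9). Elsewhere, $U_r$ vanishes locally. Thus each summand has a positive semidefinite Hessian on $B$, and under (8) this Hessian dominates $X$.

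Let $\operatorname{dist}_j(y)\le s$. If $\operatorname{dist}_{j-1}(y)\le as$, the term $R^{j-1}_{as}$ gives (b). Otherwise, (8) holds for one of the radii $r$, and (b) follows again.

Finally, there are at most $C\ell(s)$ terms, and each has a gradient of norm at most $Cs\,\ell(s)^{j-1}$. This completes (a). □

**Theorem 3.1.** *Let $\theta$ be subanalytic with Lipschitz gradient. For every $s\in(0,1]$ there is a continuously differentiable function $\psi$, with $\psi(0)=\theta(0)$, such that*

$$\|\nabla\psi-\nabla\theta\|\le Cs\,\ell(s)^N\quad\text{on }B,\tag{10}$$

*and*

$$\psi(y+w)\le\psi(y)+\nabla\psi(y)^Tw+\tfrac12w^TVw\tag{11}$$

*for all $y\in D$, $\|w\|_\infty\le s$ and $V\in\mathcal H(y,s)$.*

*Proof.* Put $s'=2\sqrt N s$ and

$$\psi=\theta-(2L+1)\big(R^N_{s'}-R^N_{s'}(0)\big).$$

Then (10) follows from Lemma 3.4(a).

Let $y',y''\in Q(y,s)\cap\Sigma^N$ and $X=\nabla^2\theta(y'')-\nabla^2\theta(y')$. For admissible $v$,

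$$Xd=X(d-v(y''))+\big(\nabla^2\theta(y'')v(y'')-\nabla^2\theta(y')v(y')\big)+\nabla^2\theta(y')\big(v(y')-v(y'')\big).$$

Hence $\|Xd\|\le2L\|d-v(y'')\|+(1+L)s'[v]$, and so $X\in(2L+1)\mathcal N_{s'}(y'')$. Since $B^N=B$, Lemma 3.4(b) gives

$$\nabla^2\psi(y'')\preceq\nabla^2\theta(y').$$

A function with Lipschitz gradient on a cube is convex if its Hessian is positive semidefinite almost everywhere, as one sees by mollification. Apply this to $\theta$ minus the quadratic with Hessian $\nabla^2\psi(y'')$. It follows that the last inequality holds at every $y'\in Q(y,s)$ where $\nabla\theta$ is differentiable. Thus $\nabla^2\psi(y'')\preceq V$ for all $V\in\mathcal H(y,s)$.

By the same fact, $\frac12w^TVw-\psi(y+w)$ is convex for $\|w\|_\infty\le s$. This implies (11). □

## 4 Application to Augmented Lagrangian subproblems

Given an initial point $x^0$, we make the following assumption.

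**Assumption A.** *$\Phi$ is bounded below, and there is $M\ge1$ with the following property. On every closed unit ball centered in the level set $\{\Phi\le\Phi(x^0)+1\}$, the norms of $c$, $\nabla c$, $\nabla^2c_i$ and $\nabla^2F$ are at most $M$, and $\nabla^2F$ and $\nabla^2c_i$ are $M$-Lipschitz.*

This holds, for example, if the level set is bounded and the Hessians of $F$ and $c$ are locally Lipschitz.

The algorithm keeps a reference point $\bar x$ at which $F$, $c$ and their first two derivatives are known. Computing these data at one point counts as one *evaluation*. Let $\tilde c$ be the second-order Taylor polynomial of $c$ at $\bar x$. Let $\tilde F$ be that of $F$, plus the term $\frac{\sigma r}2\|x-\bar x\|^2$. Define $\tilde\Phi$ and $\tilde H$ as in Section 2, using $\tilde F$ and $\tilde c$.

Keeping the outer function exact is standard in composite optimization [5]. Negative curvature steps with random signs are used, for example, in [8].

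**Algorithm 4.1**

Let $\varepsilon,\gamma,\delta,\tau,\sigma>0$ and $r\ge0$. Set $x=\bar x=x^0$.

**Step 1.** If $\|\nabla\tilde\Phi(x)\|>\varepsilon/2$, set $d=-\nabla\tilde\Phi(x)/\|\nabla\tilde\Phi(x)\|$ and go to Step 3.

**Step 2.** If $\tilde H(x,V)\succeq-(\gamma/2)I$ for all $V\in\mathcal H(\tilde c(x),2\delta)$, stop. Otherwise, choose $V$ in this set and a unit vector $u$ with $u^T\tilde H(x,V)u<-\gamma/2$. Then toss a fair coin to set $d=u$ or $d=-u$.

**Step 3.** Set $x\leftarrow x+\tau d$. If $\|x-\bar x\|\le r$, go to Step 1.

**Step 4.** Evaluate the data at $x$. If $\Phi(x)>\Phi(x^0)+1$, set $x\leftarrow x^0$. Set $\bar x\leftarrow x$ and go to Step 1.

**Remark.** Individual steps are not tested for decrease. A direction of negative curvature for one $V$ may cross a switching surface and increase $\Phi$. Theorem 3.1 shows that such a step decreases a nearby function on average.

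**Theorem 4.1.** *Assume that $\theta$ is subanalytic with Lipschitz gradient and that Assumption A holds. There are positive constants $\sigma,a_1,\dots,a_4,C$, depending only on $\theta$ and $M$, with the following property. Let $0<\varepsilon\le\gamma\le1$ and*

$$\delta=a_1\varepsilon\,\ell(\varepsilon)^{-N},\qquad r=a_2\min\{\sqrt\varepsilon,\gamma\},\qquad\tau=a_3\delta .$$

*Then Algorithm 4.1 stops with probability one at an $(\varepsilon,\gamma,\delta)$-point $x$. The function $\Phi+\gamma\|\cdot\|^2$ is convex on the ball with center $x$ and radius $a_4\delta$. Writing $\Delta=\Phi(x^0)-\inf\Phi+2$, the expected number of evaluations is at most*

$$C\Delta\max\{\varepsilon^{-3/2},\gamma^{-3}\},\tag{12}$$

*and the expected number of executions of Step 3 is at most*

$$C\Delta\,\gamma^{-1}\varepsilon^{-2}\ell(\varepsilon)^{2N}.\tag{13}$$

*Proof.* We will choose the constants so that $\tau\le r\le1/2$ and $\sigma r\le1$. Step 4 keeps $\bar x$ in the level set, so all the points considered lie in the balls of Assumption A. Take $D$ large enough to contain the values of $c$ and $\tilde c$ on these balls. From now on, $C$ depends only on $\theta$ and $M$.

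Let $\psi$ be given by Theorem 3.1 with $s=2\delta$, and let $\eta$ be the right-hand side of (10). For $a_1\le1/2$ we have $\ell(s)\le(N+1)\ell(a_1)\ell(\varepsilon)$, and therefore

$$\eta\le Ca_1\ell(a_1)^N\varepsilon .$$

So we can make $\eta/\varepsilon$ as small as we wish by the choice of $a_1$. In particular, we may assume that $\eta\le1$ and that $|\psi-\theta|\le1/2$ on $D$. Define

$$\Psi=F+\psi\circ c,\qquad\tilde\Psi=\tilde F+\psi\circ\tilde c .$$

Consider first one execution of Step 3. We have

$$\tilde c(x+\tau d)-\tilde c(x)=\tau\nabla\tilde c(x)^Td+\frac{\tau^2}2\big(d^T\nabla^2\tilde c_i\,d\big)_{i=1}^N .$$

For small $a_3$, this vector has norm at most $s$. So (10) and (11) give, for every $V\in\mathcal H(\tilde c(x),s)$,

$$\tilde\Psi(x+\tau d)-\tilde\Psi(x)\le\tau\nabla\tilde\Psi(x)^Td+\frac{\tau^2}2d^T\tilde H(x,V)d+C\tau^2(\eta+\tau).\tag{14}$$

Also, $\|\nabla\tilde\Psi-\nabla\tilde\Phi\|\le C\eta$ and $\|\tilde H(x,V)\|\le C$. Choose $a_1$ and $a_3$ so that $C\eta\le\varepsilon/16$ and $C\tau\le\varepsilon/16$.

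If $d$ comes from Step 1, the right-hand side of (14) is at most $-\tau\varepsilon/4\le-\gamma\tau^2/8$. If $d$ comes from Step 2, the linear term has conditional mean zero, and the other terms add up to at most $-\gamma\tau^2/4+\varepsilon\tau^2/8$. In both cases, $\tilde\Psi$ decreases by at least $\gamma\tau^2/8$ in conditional expectation.

Consider now Step 4, where $r<\|x-\bar x\|\le2r$. Since $\psi$ is $C$-Lipschitz on $D$, Taylor's formula gives

$$\Psi(x)\le\tilde\Psi(x)-\frac\sigma2r^3+Cr^3=\tilde\Psi(x)-r^3,$$

provided that $\sigma=2(C+1)$. If $x$ is replaced by $x^0$, then

$$\Psi(x^0)\le\Phi(x^0)+\tfrac12<\Phi(x)-\tfrac12\le\Psi(x).$$

The new model coincides with $\Psi$ at the new reference point. Thus Step 4 decreases the current value $\tilde\Psi(x)$ by at least $r^3$.

This value starts at most at $\Phi(x^0)+1/2$. At each visit to Step 1 it is at least $\Psi(x)-Cr^3\ge\inf\Phi-1$, if $a_2$ is small. Let $T_k$ and $A_k$ count the executions of Steps 3 and 4 in the first $k$ passes through the algorithm. Adding the decreases,

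$$\frac{\gamma\tau^2}8\,\mathbb E[T_k]+r^3\,\mathbb E[A_k]\le\Delta .$$

Letting $k\to\infty$, we obtain termination with probability one, (12) and (13).

At termination, $\|x-\bar x\|\le r$. For $\|V\|\le L$, Taylor's formula gives

$$\|c(x)-\tilde c(x)\|\le Cr^3,$$

$$\|\nabla\Phi(x)-\nabla\tilde\Phi(x)\|\le(C+\sigma)r^2,\qquad\|H(x,V)-\tilde H(x,V)\|\le(C+\sigma)r.$$

Since $\sqrt\varepsilon\,\ell(\varepsilon)^N$ is bounded, we can choose $a_2$ so that these three bounds are at most $\delta$, $\varepsilon/2$ and $\gamma/2$, respectively. The constants are fixed in the order $\sigma,a_1,a_2,a_3$. Then $\mathcal H(c(x),\delta)\subset\mathcal H(\tilde c(x),2\delta)$, and (3) follows from the tests of Steps 1 and 2.

Finally, let $\theta_t$ be a mollification of $\theta$ at scale $t$. If $\|x'-x\|\le a_4\delta$, with $a_4$ and $t$ small, the matrix $V=\nabla^2\theta_t(c(x'))$ belongs to $\mathcal H(c(x),\delta)$. The Hessian of $F+\theta_t\circ c$ at $x'$ differs from $H(x,V)$ by at most $C(a_4\delta+t)\le\gamma$. So it is $\succeq-2\gamma I$. Letting $t\to0$, we obtain the convexity statement. □

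For $\gamma=\sqrt\varepsilon$, the bound (12) is $O(\varepsilon^{-3/2})$ and does not depend on $n$. Carmon, Duchi, Hinder and Sidford [4] proved that, in sufficiently high dimension, every randomized algorithm needs this order of evaluations merely to find a small gradient of a function with Lipschitz Hessian. Their functions also have bounded Hessians, so they satisfy Assumption A with $c$ constant. Therefore, the exponent $3/2$ is optimal.

Step 2 uses no evaluations, but it involves a whole set of matrices. If one is satisfied with testing a single generalized Hessian, as in [3], one eigenvalue computation per step is enough for any subanalytic penalty.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, keep $\delta$ and $\tau$ but take $r=0$. At Step 2, examine only one matrix $V\in\mathcal H(c(x),2\delta)$, chosen arbitrarily. Then the algorithm stops with probability one at a point where $\|\nabla\Phi(x)\|\le\varepsilon$ and $H(x,V)\succeq-\gamma I$ for the matrix examined. The expected number of steps satisfies a bound of the form (13).*

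*Proof.* Now Step 4 follows every move, so the tests use the true derivatives. Inequality (14) and its consequences still hold. Each change of model increases $\tilde\Psi(x)$ by at most $C\tau^3\le\gamma\tau^2/16$, by the choice of $a_3$. So each pass gives an expected decrease of at least $\gamma\tau^2/16$, and we conclude as before. □

For nonlinear and semidefinite programming, one matrix also suffices for the full conclusion of Theorem 4.1. In the first case $\psi$ is simply a shift of $\theta$. In the second, we identify the symmetric matrices isometrically with $\mathbb R^N$, write $Y_+$ for the positive semidefinite part of $Y$, and put $|Y|=2Y_+-Y$.

**Lemma 4.1.** *Let $s>0$. In each of the following cases there is a function $\psi$ with the stated error bound, and there are matrices $\underline V(y)$ of norm at most $5$, such that (11) holds with $V=\underline V(y)$ and $\underline V(y)\preceq V'$ for all $V'\in\mathcal H(y,s)$.*

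(a) *$\theta$ is given by (2). The bound is $\|\nabla\psi-\nabla\theta\|\le2\sqrt Ns$.*

(b) *$\theta(Y)=\frac12\|Y_+\|_F^2$. The bound is $\|\nabla\psi(Y)-\nabla\theta(Y)\|_F\le30Ns\log(1+\|Y\|/s)$.*

*Proof.* As in Theorem 3.1, it is enough to show that $\nabla^2\psi\preceq\underline V(y)\preceq\nabla^2\theta$ almost everywhere in $Q(y,s)$.

(a) Obtain $\psi$ from (2) by replacing $(y_i)_+$ with $(y_i-2s)_+$. Let $\underline V(y)$ be diagonal, with entry $1$ if $i\le m$ or $y_i\ge s$, and entry $0$ otherwise. The inequalities hold entry by entry.

(b) Put $e=\sqrt Ns$, and define operators on symmetric matrices by

$$\mathcal A_YZ=Y_+Z+ZY_+,\qquad\mathcal S_YZ=|Y|Z+Z|Y|.$$

Let $\lambda_i$ be the eigenvalues of $Y$. In an eigenbasis of $Y$, let $\Omega_Y$ multiply the entry $(i,j)$ by $((\lambda_i)_++(\lambda_j)_+)/(|\lambda_i|+|\lambda_j|)$, with $0/0=0$. Then $0\preceq\Omega_Y\preceq I$ and $\mathcal S_Y\Omega_Y=\mathcal A_Y$. For nonsingular $Y$, the divided-difference formula for spectral functions [15] gives $\nabla^2\theta(Y)=\Omega_Y$.

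Let $\|Y'-Y\|_F\le e$ and $X=\Omega_{Y'}-\Omega_Y$. The maps $Y\mapsto Y_+$ and $Y\mapsto|Y|$ are nonexpansive in the Frobenius norm. Hence

$$\mathcal S_YX=(\mathcal S_Y-\mathcal S_{Y'})\Omega_{Y'}+\mathcal A_{Y'}-\mathcal A_Y$$

has norm at most $4e$. Put $\mathcal T_Y=\mathcal S_Y+eI$. Since $\|X\|\le1$, we get $\|\mathcal T_YX\|\le5e$. The symmetric operator $\mathcal T_Y^{1/2}X\mathcal T_Y^{1/2}$ is similar to $\mathcal T_YX$, so

$$-5e\mathcal T_Y^{-1}\preceq\Omega_{Y'}-\Omega_Y\preceq5e\mathcal T_Y^{-1}.\tag{15}$$

Define $\underline V(Y)=\Omega_Y-5e\mathcal T_Y^{-1}$. Then $\underline V(Y)\preceq\Omega_{Y'}$.

Let $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=1/(|t|+e)$, and put $\psi(Y)=\theta(Y)-30e\operatorname{tr}\varphi(Y)$. The gradient bound follows from $|\varphi'(t)|=\log(1+|t|/e)$.

The divided difference of $\varphi'$ at $t,t'$ is at least $1/(|t|+|t'|+e)$. So the Hessian of $\operatorname{tr}\varphi$ at $Y'$ is $\succeq\mathcal T_{Y'}^{-1}$. Since $\mathcal T_{Y'}\preceq\mathcal T_Y+2eI\preceq3\mathcal T_Y$, (15) gives, for nonsingular $Y'$,

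$$\nabla^2\psi(Y')\preceq\Omega_Y+5e\mathcal T_Y^{-1}-10e\mathcal T_Y^{-1}=\underline V(Y).$$

This completes the proof. □

In these cases, and for sums of such penalties over blocks, Step 2 may examine only $\underline V(\tilde c(x))$, with $s=2\delta$. The proof of Theorem 4.1 applies without change. The factor $\ell(\varepsilon)^N$ becomes $1$ in case (a) and $\ell(\varepsilon)$ in case (b), and the constants in (12) and (13) are polynomial in $N$ and $M$.

**Corollary 4.1.** *Assume that $f,h,g$ have locally Lipschitz second derivatives and that $L_\rho(\cdot,\lambda,\mu)$ has bounded level sets. With $O(\varepsilon^{-3/2})$ expected evaluations, Algorithm 4.1 finds $x$ such that $\|\nabla L_\rho(x,\lambda,\mu)\|\le\varepsilon$ and, at $x$,*

$$\nabla^2f+\sum_i\hat\lambda_i\nabla^2h_i+\sum_i\hat\mu_i\nabla^2g_i+\rho\nabla h\nabla h^T+\rho\sum_{\hat\mu_i>0}\nabla g_i\nabla g_i^T\succeq-\sqrt\varepsilon I,\tag{16}$$

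*where $\hat\lambda=\lambda+\rho h(x)$ and $\hat\mu=(\mu+\rho g(x))_+$.*

*Proof.* Apply Theorem 4.1 with $\gamma=\sqrt\varepsilon$. The matrix in (16) is $H(x,V)$ for some $V\in\mathcal H(c(x),\delta)$. □

Condition (16) implies the second-order test of [3, Algorithm 4.1] with $\varepsilon_k=\sqrt\varepsilon$. Under the hypotheses of the corollary, that algorithm can therefore be executed with its original test. Moreover, only constraints with positive multiplier estimates appear in the last sum of (16). This is the property for which a quartic penalty is used in [16].

## 5 Counterexamples and Conjecture

In this section we show that the classical method fails, that the radius in Theorem 4.1 is optimal up to logarithms, and that subanalyticity cannot be omitted.

**Counterexample 5.1.** *The trust-region Newton method can fail the test of [3] at every iterate and at the limit.*

Take $n=3$, $\rho=2$, $\mu=0$,

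$$f=\tfrac52x_1^2-9x_2^2-\tfrac12x_3^2,\qquad g_1=x_1+3x_2,\qquad g_2=x_1-3x_2,\qquad g_3=\|x\|^2-9.$$

The function $\Phi=f+\sum_i(g_i)_+^2$ is coercive. Apply the trust-region method [6] with exact minimization of the quadratic model. Accept a step if the ratio of actual to predicted reduction reaches a fixed threshold in $(0,3/4]$. Keep or double the radius after an acceptance, and halve it after a rejection.

Start at $x^0=(2,1,0)$ with radius $\Delta_0=\sqrt{13}/2$. Then $\Phi(x^0)=26$ and the model is

$$\tfrac72x_1^2+6x_1x_2-\tfrac12x_3^2 .$$

Its minimizers over balls centered at $x^0$ are

$$z(\xi)=\frac{\xi}{\xi^2+7\xi-36}\,(2\xi-6,\ \xi-5,\ 0),\qquad\xi>\frac{\sqrt{193}-7}2 .$$

Here $\xi$ is the trust-region multiplier, and the radius decreases as $\xi$ increases. The radius $\Delta_0$ corresponds to $z(4)=(1,-1/2,0)$. The ratio is $13/17$, so this step is accepted.

The point $z(18/5)=(2,-7/3,0)$ corresponds to the radius $10/3<2\Delta_0$. For $\xi\le18/5$ we have $z_1\ge2$ and $z_2\le-7/3$, so

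$$\Phi(z)\ge\tfrac72z_1^2-6z_1z_2\ge42 .$$

Thus every radius of at least $2\Delta_0$ leads to a rejection.

The term $(g_3)_+^2$ is nonnegative and vanishes near the accepted points. The rest of $\Phi$ is positively homogeneous of degree two and even in $x_2$. By induction, the accepted iterates are

$$x^k=2^{-k}(2,(-1)^k,0),$$

and at $x^k$ the radius is halved until it equals $2^{-k}\Delta_0$. Each Hessian $\nabla^2\Phi(x^k)$ has an eigenvalue smaller than $-3$. At the limit, $\bar\nabla^2L_\rho(0)=\operatorname{diag}(9,18,-1)$.

**Counterexample 5.2.** *The radius of the ball of convexity cannot exceed order $\varepsilon$, and uphill steps may be necessary.*

Let $v_1,v_2,v_3$ be unit vectors in $\mathbb R^2$ at angles of $120$ degrees, and take

$$\Phi(x)=-\tfrac12\|x\|^2+4\sum_{i=1}^3(v_i^Tx)_+^2 .$$

Since $\max_iv_i^Tx\ge\|x\|/2$, we have $x^T\nabla\Phi(x)=2\Phi(x)\ge\|x\|^2$. So $\|\nabla\Phi(x)\|\le\varepsilon$ implies $\|x\|\le\varepsilon$.

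On the open ray through $v_1$, the Hessian has the eigenvalue $-1$. Therefore, if $\gamma<1/2$, the function $\Phi+\gamma\|\cdot\|^2$ is not convex on any ball of radius larger than $\varepsilon$ centered at such an $x$. Moreover, the unique global minimizer is not an $(\varepsilon,\gamma,\delta)$-point for any $\delta>0$. A method that starts there must increase $\Phi$ to satisfy (3).

**Counterexample 5.3.** *For a convex penalty with Lipschitz gradient that is not subanalytic, (3) may have no solution.*

Take $n=N=1$, $c(x)=x$ and $F(x)=-x^2/2$. Let $O\subset\mathbb R$ be open and dense, with measure at most one. Let $\theta(0)=\theta'(0)=0$, with $\theta''=0$ on $O$ and $\theta''=2$ almost everywhere outside $O$.

Then $\Phi$ is coercive and Assumption A holds. However, $0\in\mathcal H(x,\delta)$ for all $x$ and all $\delta>0$, and $H(x,0)=-1$. So there is no $(\varepsilon,\gamma,\delta)$-point with $\gamma<1$.

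The proof of Lemma 3.4 loses one logarithm for each dimension, while no logarithm is needed for the penalty (2). We have not been able to prove the following statement.

**Conjecture.** *Theorem 3.1 holds with $Cs$ on the right-hand side of (10).*

## 6 Final Remarks

The test of [3] was chosen so that local minimizers pass it. We have shown that, for subanalytic penalties and under Assumption A, one can instead require approximate convexity on a whole ball without increasing the order of the number of evaluations. Counterexamples 5.1 and 5.2 indicate that the obstacle is the insistence on decreasing the Augmented Lagrangian at every step.

Some limitations should be kept in mind. The bounds concern one subproblem, and they depend on $\rho$ through $M$. The parameters of Algorithm 4.1 are fixed from bounds on the data, and an adaptive choice would be needed in practice. For a general subanalytic penalty the constants are not explicit, and we make no claim about the arithmetic cost of the full test in Step 2. Lemma 4.1 removes these last two limitations for nonlinear and semidefinite programming.

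The ball of convexity shrinks with the tolerance. Consequently, our results do not imply that limit points of the outer method satisfy the second-order condition on the whole critical cone; compare [12].

Finally, the exponential cone is not subanalytic, and Theorem 2.1 does not apply to it. It would be interesting to know whether its penalty has the majorization property.
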